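\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\proof}{\noindent{\bf Proof:}\par\noindent}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ex{\mathsf{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\vf{\varphi}
\def\Def{\stackrel{\mathrm{def}}{=}}

\title{\textbf{Lower Complexity Bounds for\\ Quartic Regular Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute factor, the dimension-free complexity of
unconstrained convex minimization by second-order methods for functions that
are quartic regular in the Euclidean norm. If $q\in(0,1]$ is the ratio of the
lower and upper bounds on the fourth derivative, then reaching relative
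accuracy $\epsilon\le10^{-3}$ takes $\Theta(q^{-1/5}\ln\frac1\epsilon)$ calls
of the oracle. Our contribution is the lower bound. It holds already for quartic
polynomials and, in sufficiently high dimension, for randomized methods. The
upper bound follows by restarting a recent scheme of Dorn. The case $q=1$
consists of the convex polynomials whose quartic part is a known multiple of
$\|x\|^4$. For them, Nesterov's Damped Quartic Newton Method is optimal, and no
dimension-free superlinear rate exists. Their deterministic complexity in
dimension $n$ is $\Theta(\min\{n,\ln\frac1\epsilon\})$.
\end{abstract}

\section{Introduction}

{\bf Motivation.} In \cite{QR}, Nesterov proposed to classify convex problems
by two-sided bounds on the fourth derivative,
\begin{equation}\label{eq-QR}
\mu\|h\|^4\;\le\;D^4f(x)[h]^4\;\le\;L\|h\|^4,\qquad x,h\in\E .
\end{equation}
For such {\em quartic regular} functions, his second-order method reaches
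relative accuracy $\epsilon$ in $O(q^{-1/3}\ln\frac1\epsilon)$ iterations,
where $q=\mu/L$. We ask how far each of the two factors in this estimate can be
reduced when the norm is Euclidean.

The question is already nontrivial for $q=1$. Then $f$ is a cubic polynomial
plus $\frac{\mu}{24}\|x\|^4$, which is the form of the models used in
third-order methods \cite{Imp,CZ}. The Damped Quartic Newton Method (DQNM)
removes at least $19.3\%$ of the residual of any such convex polynomial at each
step \cite[Theorem 3]{QR}. Since the Hessians are exact and the quartic part is
known, one could hope for a much faster method.

The available lower bounds do not exclude this. The order $k^{-5}$ for
functions with bounded fourth derivative \cite{ASS,Imp} is obtained from a
chain of terms $(x_i-x_{i+1})^4$. Such a chain becomes quartic regular after
adding $\frac\mu{24}\|x\|^4$. But then the Hessian at the minimizer $x^*$ is at
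least $\frac\mu6\|x^*\|^2I$, and the final stage of Newton's method is
quadratically convergent.

Two recent papers come closest to our question. Bai \cite{Bai} treats uniformly
convex functions whose degrees of convexity and smoothness coincide. For degree
four and a sufficiently large condition number $\kappa$, he proves that
deterministic third-order methods need $\Omega(\kappa^{1/5}\ln\frac1\epsilon)$
calls. He avoids quadratic convergence by gluing together regularizers with
different centers. The resulting functions are not polynomials, and no sign is
guaranteed for their fourth derivative. Dorn \cite[Section 6.3]{Dorn} does use
polynomials with $q=1$, and he covers randomized second-order methods. However,
his bound for these instances is only doubly logarithmic.

We show that $\Omega(q^{-1/5}\ln\frac1\epsilon)$ second-order calls are
necessary for {\em every} $q\in(0,1]$, even for polynomials. A polynomial
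cannot be modified locally, so gluing is not available. Instead, we use the
cubic term to give the regularizer a separate center for each block of an
orthogonal decomposition of the space. This decomposition is itself unknown to
the method, which discovers one block per call.

\medskip\noindent
{\bf Contents.} In Section \ref{sc-Reg}, we construct the regularizer and prove
that it is convex. In Section \ref{sc-Poly}, we complete it to a family of
difficult objectives. Section \ref{sc-Det} gives the bound for deterministic
methods. Sections \ref{sc-Noise} and \ref{sc-Rand} extend it to randomized
methods, in a dimension which we do not estimate. In Section \ref{sc-Conc}, we
compare these results with the upper bounds.

\medskip\noindent
{\bf Notation.} We work in $\E=\R^n$ with the Euclidean norm. The orthogonal
projector onto a subspace $V$ is denoted by $P_V$. For $0<\mu\le L$ and
$\Delta>0$, the class ${\cal F}_n(\mu,L,\Delta)$ consists of the convex
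functions $f\in C^4(\E)$ satisfying (\ref{eq-QR}) and $f(0)-f^*\le\Delta$,
where $f^*=\min f$. The substitutions $f(x)\to af(bx)$, $a,b>0$, preserve $q$
and change $\mu$ and $\Delta$ arbitrarily. So we may choose these two
parameters as is convenient.

An {\em $N$-step method}, $N\ge1$, knows $n,\mu,L,\Delta$. It receives $f$,
$\nabla f$ and $\nabla^2f$ at the points $x_0=0,x_1,\dots,x_{N-1}$, and returns
$x_N$. Each point is an arbitrary function of the previous answers. In a {\em
randomized} method, it is a measurable function of these answers and of an
independent random seed. We assume that these functions are defined for all
possible answers. Finally, put
\begin{equation}\label{def-S}
s\;=\;\max\Big\{1,\Big\lfloor\tfrac1{13}\,q^{-1/5}\Big\rfloor\Big\}
\;\ge\;\tfrac1{26}\,q^{-1/5}.
\end{equation}

\section{Quartic regularizer with many centers}\label{sc-Reg}

Let us fix $N\ge1$ and define
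$$
K=N+s-1,\qquad \rho=100^{-1/s},\qquad r_j=\sqrt{1-\rho^2}\,\rho^j,\qquad
\tau_j=\rho^{j-s}=100\rho^j .
$$
Unless stated otherwise, the indices in all sums lie in $\{0,\dots,K\}$.
Consider an orthogonal decomposition $\E=E_0\oplus\dots\oplus E_K$ and unit
vectors $e_j\in E_j$. We write $x^{(j)}=P_{E_j}x$ and $y_j(x)=\la e_j,x\ra$.
The future minimizer and the centers of the blocks are
$$
x^*=\sum_ir_ie_i,\qquad c_j=\sum_{i<j-s}r_ie_i .
$$
Summing the geometric series, we obtain
\begin{equation}\label{eq-Cent}
\|x^*\|\le1,\qquad \|x^*-c_j\|\le\tau_j\ \ (j\ge0),\qquad
\|c_j\|^2+\tau_j^2=1\ \ (j\ge s).
\end{equation}
Our regularizer is the polynomial
\begin{equation}\label{def-D}
d(x)\;=\;\|x\|^4+2\sum_j\Big(\|c_j\|^2+\tau_j^2-2\la c_j,x\ra\Big)\|x^{(j)}\|^2 .
\end{equation}
Its derivatives are as follows:
\begin{align}
\nabla d(x)&=4\sum_j\big(\|x-c_j\|^2+\tau_j^2\big)x^{(j)}
-4\sum_j\|x^{(j)}\|^2c_j,\label{eq-Grad}\\
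\la\nabla^2d(x)h,h\ra&=4\sum_j\big(\|x-c_j\|^2+\tau_j^2\big)\|h^{(j)}\|^2
+8\Psi,\label{eq-Hess}
\end{align}
where $\Psi=\la x,h\ra^2-2\sum_j\la c_j,h\ra\la x^{(j)},h^{(j)}\ra$. Thus, at
$x^*$ the curvature along $E_j$ is of order $\tau_j^2$, and it decreases
geometrically in $j$. At the origin, by (\ref{eq-Cent}), all blocks with
$j\ge s$ have the same curvature and cannot be told apart.

The delay $s$ in the definition of $c_j$ is needed for controlling $\Psi$.

\begin{lemma}\label{lm-Conv}
For $x,h\in\E$, denote $X=\|x-x^*\|\,\|h\|$ and
$Y=\big(\sum_j\tau_j^2\|h^{(j)}\|^2\big)^{1/2}$. Then
$$
\la\nabla^2d(x)h,h\ra\;\ge\;X^2+Y^2 .
$$
\end{lemma}
\proof
Let $z=x-x^*$ and $u_j=\|x-c_j\|$. By (\ref{eq-Cent}),
$$
\|z\|^2+\tau_j^2\;\le\;(u_j+\tau_j)^2+\tau_j^2\;\le\;\tfrac83(u_j^2+\tau_j^2).
$$
Hence, the first term in (\ref{eq-Hess}) is at least $\frac32(X^2+Y^2)$.

Put $a_j=r_jy_j(h)$ and $b_j=\la z^{(j)},h^{(j)}\ra$. Then
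$\la x^{(j)},h^{(j)}\ra=a_j+b_j$ and $\la c_j,h\ra=\sum_{i<j-s}a_i$. After
expanding the square $\la x,h\ra^2$, the products $a_ia_j$ and $a_ib_j$ with
$i<j-s$ cancel, and we get
\begin{equation}\label{eq-Psi}
\Psi\;=\;\Big(\sum_jb_j\Big)^2+\sum_{|i-j|\le s}a_ia_j
+2\sum_jb_j\sum_{i\ge j-s}a_i .
\end{equation}
Since $s(1-\rho^2)\le-2s\ln\rho=2\ln100<10$, we have
$$
s\sum_ia_i^2\;\le\;s(1-\rho^2)\,10^{-4}\,Y^2\;\le\;10^{-3}\,Y^2 .
$$
Therefore, the second term in (\ref{eq-Psi}) is at least
$-2s\sum_ia_i^2\ge-0.002\,Y^2$. In the third term, we split the inner sum and
apply the Cauchy--Schwarz inequality to both parts:
$$
\Big|\sum_{j-s\le i<j}a_i\Big|\le0.032\,Y,\qquad
\Big|\sum_{i\ge j}a_i\Big|\le\rho^j\|h\|=0.01\,\tau_j\|h\| .
$$
Note also that $\sum_j|b_j|\le X$ and $\sum_j\tau_j|b_j|\le\|z\|Y$.
Consequently,
$$
8\Psi\;\ge\;-0.016\,Y^2-16\cdot0.042\,XY\;\ge\;-\tfrac12(X^2+Y^2).
$$
It remains to add the two estimates.
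\qed

\section{Difficult polynomials}\label{sc-Poly}

Let us move the minimum to the point $x^*$. By (\ref{eq-Grad}) and
(\ref{eq-Cent}), we have $\nabla d(x^*)=\sum_ig_ie_i$, where
$$
0\;<\;g_i\;=\;4r_i\Big(\tau_i^2+\sum_{j:\,|j-i|\le s}r_j^2\Big)\;\le\;8r_i\tau_i^2 .
$$
Hence,
\begin{equation}\label{eq-Gamma}
\gamma_i\;\Def\;\sum_{j\ge i}g_j\;\le\;\frac{8r_i\tau_i^2}{1-\rho^3}.
\end{equation}
We compensate this gradient by a chain of the type used in \cite{ASS,Imp}. Its
degree is $p=3$ if $s=1$, and $p=4$ if $s\ge2$. For $0\le i<K$, define the
{\em links}
$$
\chi_i(x)=w_i\big(y_i(x)-y_{i+1}(x)\big)^p,\qquad
w_i=\frac{\gamma_{i+1}}{p\,(r_i-r_{i+1})^{p-1}},
$$
and set $\chi_K=0$. Our objective is
\begin{equation}\label{def-Phi}
\vf(x)\;=\;d(x)+\sum_i\chi_i(x)-\gamma_0y_0(x).
\end{equation}

\begin{lemma}\label{lm-Phi}
The polynomial $\vf$ is convex and attains its minimum at $x^*$. In the
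notation of Lemma \ref{lm-Conv}, for all $x,h\in\E$ we have
\begin{gather}
\la\nabla^2\vf(x)h,h\ra\;\ge\;\tfrac12(X^2+Y^2),\label{eq-PHess}\\
\vf(x)-\vf^*\;\ge\;\tfrac1{24}\|x-x^*\|^4
+\tfrac14\sum_j\tau_j^2\big(r_j-y_j(x)\big)^2 .\label{eq-Grow}
\end{gather}
If $s=1$, then $D^4\vf(x)[h]^4=24\|h\|^4$. If $s\ge2$, then
\begin{equation}\label{eq-D4}
24\|h\|^4\;\le\;D^4\vf(x)[h]^4\;\le\;\big(23\,(13s)^5-1\big)\|h\|^4 .
\end{equation}
\end{lemma}
\proof
By the choice of the weights, $\nabla\chi_i(x^*)=\gamma_{i+1}(e_i-e_{i+1})$.
Hence, with $\gamma_{K+1}=0$,
$$
\nabla\vf(x^*)=\sum_i(g_i+\gamma_{i+1}-\gamma_i)e_i=0 .
$$

Let $s\ge2$. The links are convex, so (\ref{eq-PHess}) follows from Lemma
\ref{lm-Conv}. Since $s(1-\rho)\ge1-\rho^s=0.99$, inequality (\ref{eq-Gamma})
gives
$$
w_i\;\le\;\frac{2\cdot10^4}{(1-\rho^2)(1-\rho^3)(1-\rho)^3}\;\le\;2.2\cdot10^4s^5 .
$$
Moreover, $\sum_{i<K}(y_i(h)-y_{i+1}(h))^4\le16\|h\|^4$. Thus, the quartic part
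of $\vf$ lies between $\|h\|^4$ and $(1+3.52\cdot10^5s^5)\|h\|^4$. This implies
(\ref{eq-D4}), because $13^5=371293$.

Let $s=1$. Then the links are cubic and do not affect $D^4\vf$. In this case
$\rho=0.01$ and $r_i-r_{i+1}=99r_{i+1}$, so that
$$
w_i\;\le\;\frac{8\,\tau_{i+1}^2}{3\cdot99^2(1-\rho^3)\,r_{i+1}}
\;\le\;\frac{\tau_{i+1}}{36}.
$$
Since $r_i>r_{i+1}$, we have $y_i(x)-y_{i+1}(x)\ge-\sqrt2\|x-x^*\|$. Also,
$$
\sum_{i<K}\tau_{i+1}\big(y_i(h)-y_{i+1}(h)\big)^2
\;\le\;4\sum_j\tau_j\|h^{(j)}\|^2\;\le\;4Y\|h\| .
$$
Therefore,
$\sum_i\la\nabla^2\chi_i(x)h,h\ra\ge-\frac{24\sqrt2}{36}XY\ge-\frac12(X^2+Y^2)$,
and (\ref{eq-PHess}) again follows from Lemma \ref{lm-Conv}.

In both cases, we obtain (\ref{eq-Grow}) by integrating (\ref{eq-PHess}) twice
along the segment $[x^*,x]$.
\qed

Let us introduce two numbers, which do not depend on the choice of $E_j$ and
$e_j$:
$$
\Delta_0=\frac{8r_0^2\tau_0^2}{1-\rho^3},\qquad
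\omega=\frac14\sum_{j\ge N}\tau_j^2r_j^2
=\frac{1-10^{-8}}{32}\cdot\frac{1-\rho^3}{1-\rho^4}\,\rho^{4N}\Delta_0 .
$$
By convexity, $\vf(0)-\vf^*\le-\la\nabla\vf(0),x^*\ra=\gamma_0r_0$. Using
(\ref{eq-Gamma}) and the inequality $\frac{1-\rho^3}{1-\rho^4}\ge\frac34$, we
conclude that
\begin{equation}\label{eq-Gap}
\vf(0)-\vf^*\le\Delta_0,\qquad 0.9\,\omega\;\ge\;10^{-2-8N/s}\cdot2\Delta_0 .
\end{equation}
In the proofs of both lower bounds, we use the normalization
\begin{equation}\label{eq-Norm}
\Delta=2\Delta_0,\qquad
\mu=24\ \mbox{ if }s=1,\qquad \mu=23\ \mbox{ if }s\ge2,\qquad L=\mu/q .
\end{equation}
For $s\ge2$ we have $(13s)^5\le1/q$. Hence, $\vf\in{\cal F}_n(\mu,L,\Delta)$ in
both cases.

\section{Deterministic methods}\label{sc-Det}

Denote $W_j=E_j\oplus\dots\oplus E_K$, with $W_j=\{0\}$ for $j>K$. Using the
identity in (\ref{eq-Cent}) and changing the order of summation in
(\ref{def-D}), we can write
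\begin{equation}\label{eq-Split}
\vf\;=\;\vf_0+\sum_i(\pi_i+\chi_i),\qquad
\pi_i(x)=-4r_i\,y_i(x)\,\|P_{W_{i+s+1}}x\|^2,
\end{equation}
where
$$
\vf_0(x)=\|x\|^4+2\|x\|^2+2\sum_{j<s}(\tau_j^2-1)\|x^{(j)}\|^2-\gamma_0y_0(x).
$$
The polynomial $\vf_0$ depends only on $E_0,\dots,E_{s-1}$ and $e_0$. All other
data enter (\ref{eq-Split}) through forms of degree at least three.

\begin{theorem}\label{th-Det}
Let $q=\mu/L\in(0,1]$, let $s$ be given by (\ref{def-S}), and let
$n\ge(N+s)(s+2)$. For any deterministic $N$-step method, there is a quartic
polynomial $f\in{\cal F}_n(\mu,L,\Delta)$ such that
\begin{equation}\label{eq-Main}
f(x_N)-f^*\;\ge\;10^{-2-8N/s}\,\Delta .
\end{equation}
\end{theorem}
\proof
We construct a resisting oracle \cite{NY}. The blocks $E_1,\dots,E_K$ will have
dimension $s+2$, and $E_0$ takes the remaining dimensions. Fix in advance
$E_0,\dots,E_s$ and $e_0$. This determines $\vf_0$ and $W_{s+1}$. At $x_0=0$,
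we answer according to $\vf_0$. For $t=1,\dots,K$, with the convention $x_t=0$
for $t>N$, we do the following.
\begin{enumerate}
\item If $t<N$, choose a subspace $E_{t+s}\subseteq W_{t+s}$ of dimension $s+2$
containing $P_{W_{t+s}}x_t$. Its orthogonal complement in $W_{t+s}$ is
$W_{t+s+1}$. Thus,
\begin{equation}\label{eq-Orth}
x_t\perp W_{t+s+1}.
\end{equation}
For $t\ge N$, this relation is trivial.
\item Choose a unit vector $e_t\in E_t$ orthogonal to $x_1,\dots,x_t$. This is
possible since, by (\ref{eq-Orth}), the points $x_k$ with $k<t-s$ are
orthogonal to $E_t$, and at most $s+1$ conditions remain.
\item If $t<N$, answer at $x_t$ according to
$\vf_0+\sum_{i<t}(\pi_i+\chi_i)$. This polynomial is already defined.
\end{enumerate}

Let $f=\vf$ be the resulting polynomial. For $i\ge t$, the point $x_t$ is
orthogonal to $e_i,\dots,e_K$ and to $W_{i+s+1}$. Hence, $\pi_i+\chi_i$ is a
sum of products of at least three linear functions vanishing at $x_t$. Its
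value, gradient and Hessian at $x_t$ are zero, so all our answers agree with
$f$.

Finally, $y_j(x_N)=0$ for $j\ge N$. By (\ref{eq-Grow}), we get
$f(x_N)-f^*\ge\omega$, and it remains to use (\ref{eq-Gap}).
\qed

\section{Hiding a polynomial in Gaussian noise}\label{sc-Noise}

A random test point is not exactly orthogonal to the hidden subspaces, and an
exact oracle reports even the smallest contribution. We will mask these
contributions by random forms. Gaussian perturbations serve the same purpose in
\cite{Dorn}, and truncated likelihood ratios were used for adaptive queries in
\cite{SER}. Our additional difficulty is that the forms $\pi_i$ have large
rank. We need an estimate whose constants do not depend on the hidden
polynomial.

For a Euclidean space $H$, let ${\cal S}(H)$ be the space of cubic forms on $H$
if $p=3$, and the space of sums of a cubic and a quartic form if $p=4$. We
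identify forms with symmetric tensors and use the Frobenius scalar product,
with norm $\|\cdot\|_F$. Let us recall three standard facts.

\medskip\noindent
{\bf Operator norm.} Suppose that the values of a random $k$-linear form on
$\R^m$, $k\le4$, at fixed unit vectors are centered Gaussian with variance at
most $\sigma^2$. Then
\begin{equation}\label{eq-Net}
\Pr\big(\mbox{its operator norm exceeds }10\sigma\sqrt m\,\big)\;\le\;2e^{-m}.
\end{equation}
Indeed, this norm is at most twice the maximum over a $\frac18$-net of the
sphere with at most $17^m$ points, and $17^{4m}e^{-25m/2}\le e^{-m}$. For the
homogeneous parts of a standard Gaussian element of ${\cal S}(H)$, we can take
$\sigma=1$.

\medskip\noindent
{\bf Visible part of a polynomial.} For a subspace $V\subseteq H$, the map
$$
{\cal P}_VT\;=\;T-T\circ(I-P_V)
$$
is an orthogonal projector in ${\cal S}(H)$, whose range grows with $V$. The
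polynomials $T$ and ${\cal P}_VT$ have the same value, gradient and Hessian at
every point of $V$.

\medskip\noindent
{\bf Adaptive observations.} Let $G$ be a standard Gaussian vector. We observe
${\cal P}_1G,\dots,{\cal P}_kG$, where
$0={\cal P}_0\preceq{\cal P}_1\preceq\dots\preceq{\cal P}_k$ are orthogonal
projectors, each determined by the previous observations. Given the past, the
increment $({\cal P}_t-{\cal P}_{t-1})G$ is standard Gaussian in the range of
${\cal P}_t-{\cal P}_{t-1}$. Call $D=\sum_{t=1}^kD_t$ {\em predictable} if
$D_t$ lies in this range and is determined by the first $t-1$ observations and
by variables independent of $G$. Then
$$
\ell(D)\;\Def\;\exp\big(\la D,G\ra-\tfrac12\|D\|^2\big)
$$
has mean one, conditionally on those variables. Since
$\ell(D)^2=\ell(2D)e^{\|D\|^2}$, for any event ${\cal B}$ on which
$\|D\|^2\le J$ we have
\begin{equation}\label{eq-CS}
\Ex\big[\ell(D)1_{\cal B}\big]\;\le\;\big(e^J\Pr({\cal B})\big)^{1/2}.
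\end{equation}
If the same procedure is applied to $G+S$ with a fixed $S$, then the law of the
observations has density $\ell({\cal P}_kS)$ with respect to the original law.

\medskip
A {\em random block isometry} $U:(\R^{m'})^b\to(\R^m)^b$ is a block-diagonal
matrix whose $b$ blocks are independent, uniformly distributed isometric
embeddings of $\R^{m'}$ into $\R^m$.

\begin{lemma}\label{lm-Hide}
For any positive integers $b,m',N$ and any $\delta,C,\Lambda>0$, the following
holds for all sufficiently large $m$. Let $R\in{\cal S}((\R^{m'})^b)$ with
$\|R\|_F\le C$, and let $u_1,\dots,u_b\in(\R^{m'})^b$ be unit vectors. Let $U$
be a random block isometry, and let $G$ be an independent standard Gaussian
element of ${\cal S}((\R^m)^b)$. Suppose that $N$ points are chosen
successively, with access to $U$ and $G$ only through the second-order oracle
for
$$
T\;=\;R\circ U^T+\delta m^{-1/2}G
$$
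at the previous points. If $V$ is the span of all block components of these
points, and $\lambda=m\sum_{j=1}^b\|P_VUu_j\|^2$, then
$$
\Pr(\lambda>\Lambda)\;\le\;3bN/\Lambda .
$$
\end{lemma}
\proof
We can assume that the procedure is deterministic. Let us also make it
stronger. It chooses orthonormal vectors $v_1,\dots,v_{bN}$, visiting the
blocks cyclically, and after choosing $v_t$ it observes ${\cal P}_{V_t}T$,
where $V_t={\rm span}(v_1,\dots,v_t)$. It suffices to prove the statement for
$V=V_{bN}$.

Write $U=A(A^TA)^{-1/2}$, where $A$ is block-diagonal with independent
$N(0,1/m)$ entries in the blocks. Let $\Pr_0$ and $\Ex_0$ refer to the
experiment in which $T$ is replaced by $\delta m^{-1/2}G$. In this experiment,
the vectors $v_t$ are functions of $G$ alone. The true joint law of $A$ and the
observations has density $\ell(D)$ with respect to $\Pr_0$, where
$$
D\;=\;\delta^{-1}\sqrt m\;{\cal P}_V(R\circ U^T).
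$$
Below, $O(\cdot)$ and $o(\cdot)$ are understood in $\Pr_0$-probability as
$m\to\infty$. They are uniform in $R$, in the vectors $u_j$, and in the
procedure.

{\em Step 1: decoupling.} Let $A'$ be an independent copy of $A$. Define
$$
\xi_t=\sqrt m\,A^Tv_t,\qquad \tilde A=(I-P_V)A+P_VA' .
$$
Note that $V$ is a direct sum of subspaces of the blocks. Hence, given $G$, the
vectors $\xi_t$ are independent and standard Gaussian in their prescribed
blocks, and $\tilde A$ is independent of them and distributed as $A$. This
conditional law does not depend on $G$. So the pair $(\xi,\tilde A)$ is
independent of $G$. Consider the polynomial
$$
\tilde D(x)\;=\;\delta^{-1}\sum_{t=1}^{bN}\la v_t,x\ra\,
\big\la\nabla R\big(\tilde A^T(I-P_{V_t})x\big),\xi_t\big\ra .
$$
Its $t$th term depends only on $(I-P_{V_{t-1}})x$ and vanishes on $V_t^\perp$.
Therefore, it lies in the range of ${\cal P}_{V_t}-{\cal P}_{V_{t-1}}$. Thus,
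$\tilde D$ is predictable, and
\begin{equation}\label{eq-One}
\Ex_0\big[\ell(\tilde D)\,\big|\,\xi,\tilde A\big]\;=\;1 .
\end{equation}

{\em Step 2: comparison of $D$ and $\tilde D$.} We have
$(A^TA)^{-1/2}=I+O(m^{-1/2})$ and
\begin{align*}
A^T(I-P_V)x&=A^Tx-m^{-1/2}\sum_{k=1}^{bN}\la v_k,x\ra\,\xi_k,\\
\tilde A^T(I-P_{V_t})x&=A^T(I-P_V)x+\sum_{k=t+1}^{bN}\la v_k,x\ra\,(A')^Tv_k,
\end{align*}
where $(A')^Tv_k=O(m^{-1/2})$. Substitute these expressions into $D$ and
$\tilde D$, and expand. Both polynomials have the same leading term,
$$
\delta^{-1}\sum_{t=1}^{bN}\la v_t,x\ra\,\la\nabla R(A^Tx),\xi_t\ra ,
$$
whose norm is $O(1)$. The difference $D-\tilde D$ is a linear combination of a
bounded number of products of three or four factors. Each factor is either
$\la v_t,x\ra$, or $\la a,x\ra$ with $a$ a column of $A$. Every product
contains a factor of the first kind. All coefficients are $O(m^{-1/2})$, and
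they are $O(m^{-1})$ for the products without factors of the second kind. In
particular, $\|D-\tilde D\|_F=o(1)$.

Let us estimate the scalar products of $G$ with these products. If there is no
factor of the second kind, the result is $O(\sqrt m)$ by (\ref{eq-Net}).
Otherwise, fix $G$ and regard the scalar product as a polynomial in $A$, of
degree one, two or three. By the Gaussian Poincar\'e inequality, its variance
is at most a constant times $\frac1m$ times the squared operator norm of the
corresponding part of $G$. This is $O(1)$. Its mean is zero, unless there are
exactly two factors of the second kind and they coincide. In that case, the
mean has the form
$$
\frac1m\sum_{i=1}^mG[v,\varepsilon_i,\varepsilon_i]\qquad\mbox{or}\qquad
\frac1m\sum_{i=1}^mG[v,v',\varepsilon_i,\varepsilon_i],
$$
where $\{\varepsilon_i\}$ is the standard basis of one block and $v,v'$ are
among the vectors $v_t$. For {\em fixed} unit vectors $v,v'$, these sums are
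centered Gaussian with variance at most $1/m$. By (\ref{eq-Net}), they are
$O(1)$ uniformly over all unit $v,v'$.

Thus, $\la D-\tilde D,G\ra=O(m^{-1/2})$, and we conclude that
\begin{equation}\label{eq-Close}
\ln\ell(D)-\ln\ell(\tilde D)\;=\;o(1).
\end{equation}

{\em Step 3: conclusion.} Note that $\lambda=\tilde\lambda+o(1)$, where
$\tilde\lambda=\sum_{t=1}^{bN}\sum_{j=1}^b\la\xi_t,u_j\ra^2$ has mean $bN$.
Consider the event
$$
{\cal B}=\big\{\tilde\lambda\le\Lambda/2,\ \ \|\tilde A\|\le2,\ \
\max_t\|\xi_t\|\le C'\big\}.
$$
By Markov's inequality, $\Pr_0({\cal B})\ge1-2.5\,bN/\Lambda$ for a suitable
constant $C'$ and all large $m$. On ${\cal B}$, the norm $\|\tilde D\|_F$ is
bounded by a constant independent of $m$. Fix $\nu>0$, and let ${\cal B}'$ be
the part of ${\cal B}$ where $\lambda>\Lambda$ or
$\ell(D)<e^{-\nu}\ell(\tilde D)$. By (\ref{eq-Close}), $\Pr_0({\cal B}')\to0$.
Using (\ref{eq-One}) for ${\cal B}$ and (\ref{eq-CS}) for ${\cal B}'$, we get
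$$
\Pr(\lambda\le\Lambda)\;\ge\;
e^{-\nu}\,\Ex_0\big[\ell(\tilde D)1_{{\cal B}\setminus{\cal B}'}\big]
\;=\;e^{-\nu}\big({\textstyle\Pr_0}({\cal B})-o(1)\big).
$$
It remains to take $\nu$ small enough.
\qed

\section{Randomized methods}\label{sc-Rand}

First, let us check that our construction tolerates small perturbations.

\begin{lemma}\label{lm-Pert}
There is $\theta>0$, depending only on $N$ and $s$, with the following
property. If the homogeneous parts of $\zeta\in{\cal S}(\E)$ have operator
norms at most $\theta$, then $f=\vf+\zeta$ belongs to
${\cal F}_n(\mu,L,\Delta)$ with parameters (\ref{eq-Norm}). Moreover,
$f(x)-f^*\ge0.9\,\omega$ whenever $|y_j(x)|\le\theta\|x\|$ for all $j\ge N$.
\end{lemma}
\proof
Let $B=32+\sum_{j\ge N}\tau_j^2r_j$, and choose $\theta$ so that
$72\theta\le\tau_K^2$ and $B\theta\le\min\{\frac1{24},\frac\omega{10}\}$. Put
$z=x-x^*$. Since $\|x\|\le1+\|z\|$, we have
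$$
\|\nabla^2\zeta(x)\|\le36\theta(1+\|z\|^2),\qquad
|\zeta(x)|\le16\theta(1+\|z\|^4).
$$
By (\ref{eq-PHess}), $\nabla^2\vf(x)\succeq\frac12(\|z\|^2+\tau_K^2)I$, where
$\tau_K\le1$. Hence, $f$ is convex. If $s=1$, then $D^4\zeta=0$. If $s\ge2$,
then $|D^4\zeta[h]^4|\le\|h\|^4$, and (\ref{eq-QR}) follows from (\ref{eq-D4}).
By (\ref{eq-Grow}), $|f^*-\vf^*|\le16\theta\le\Delta_0$, so that
$f(0)-f^*\le2\Delta_0$. Finally, since $\|x\|\le2(1+\|z\|^4)$, for the points
in the statement inequality (\ref{eq-Grow}) gives
$$
f(x)-f^*\;\ge\;\omega+\tfrac1{24}\|z\|^4-B\theta(1+\|z\|^4)\;\ge\;0.9\,\omega .
$$
\qed

\begin{theorem}\label{th-Rand}
For any $q=\mu/L\in(0,1]$, $N\ge1$ and $\eta\in(0,1)$, there is a dimension $n$
with the following property. For any randomized $N$-step method, there is a
quartic polynomial $f\in{\cal F}_n(\mu,L,\Delta)$ such that (\ref{eq-Main})
holds with probability at least $1-\eta$.
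\end{theorem}
\proof
{\em Step 1: the random objective.} The dimensions
$n_0\ge\dots\ge n_K\ge n_{K+1}=1$ will be chosen later. Let
$H_i=(\R^{n_i})^{K-i+1}$, with the blocks numbered by $i,\dots,K$, and let
$\E=H_0$. Take independent random block isometries
$$
U_i:\;(\R^{n_{i+1}})^{K-i+1}\to H_i,\qquad i=0,\dots,K .
$$
Define the maps $\Phi_i:\E\to H_i$ recursively. We put $\Phi_0=I$, and obtain
$\Phi_{i+1}x$ by deleting block number $i$ from $U_i^T\Phi_ix$. Let
$y_i(x)=\la e_i,x\ra$ be the first coordinate of block $i$ of $U_i^T\Phi_ix$.
Each $\Phi_i^T$ is an isometric embedding that respects the numbers of the
blocks.

For $0\le j\le K$ and $i=\max\{j-s,0\}$, let $W_j$ be the image under
$\Phi_i^T$ of the sum of the blocks $j,\dots,K$ of $H_i$. These subspaces
decrease, starting from $W_0=\E$. The unit vector $e_j$ belongs to $W_j$. It
lies in block $j$ of $\E$, so it is orthogonal to $W_{j+1}$. Hence, the
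subspaces $E_j=W_j\cap W_{j+1}^\perp$ and the vectors $e_j$ define a polynomial
$\vf$ of the form (\ref{eq-Split}). Its part $\vf_0$ depends only on $U_0$.
Define
$$
f\;=\;\vf+\sum_i\delta n_i^{-1/2}\,G_i\circ\Phi_i,\qquad
\delta=\frac{\theta}{10(K+1)^{3/2}},
$$
where $G_i\in{\cal S}(H_i)$ are standard Gaussian, independent of each other
and of the isometries. By (\ref{eq-Net}), Lemma \ref{lm-Pert} applies to $f$
with probability at least $1-4(K+1)e^{-n_K}$.

Let $V_t^i\subseteq H_i$ be the span of the block components of
$\Phi_ix_1,\dots,\Phi_ix_t$. We measure the progress of the method by
$$
\lambda_t^i\;=\;n_i\sum_{j\ge i}\|P_{V_t^i}\Phi_ie_j\|^2 .
$$
Let $\bar w=\max_iw_i$ and $\Lambda_0=0$. For $t=1,\dots,N$, put
$$
J_t=64K\bar w^2\delta^{-2}\Lambda_{t-1},\qquad
\Lambda_t=4K^2N\,(2N/\eta)^2e^{J_t}.
$$
These numbers do not depend on the dimensions $n_i$. Denote by ${\cal A}_t$ the
event that $\lambda_t^i\le\Lambda_t$ for all $i=t,\dots,K$. The event
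${\cal A}_0$ is certain.

{\em Step 2: the objective with a broken chain.} For $1\le t\le N$, let $\Pr_t$
refer to the run of the method on the polynomial $f-\sum_{i\ge t-1}\chi_i$. Fix
$i\ge t$, and condition on the seed and on all random data except $U_i$ and
$G_i$. This fixes $\Phi_i$, $\vf_0$, all remaining links, and the forms $\pi_k$
and $G_k\circ\Phi_k$ with $k<i$. The rest of the objective is
$$
\big(R\circ U_i^T+\delta n_i^{-1/2}G_i\big)\circ\Phi_i ,
$$
where $R$ collects the forms $\pi_k$ with $k\ge i$ and the noise terms with
$k>i$. The polynomial $R$ is determined by $U_k$ and $G_k$ with $k>i$. The same
is true for the unit vectors $u_j$ defined by $\Phi_ie_j=U_iu_j$, $j\ge i$.
Thus, we are in the situation of Lemma \ref{lm-Hide}, with $m=n_i$,
$m'=n_{i+1}$ and $b=K-i+1\le K$.

Now choose $n_K,\dots,n_1$ in this order, and set $n_0=n_1$. When
$n_{i+1},\dots,n_K$ are fixed, so is the law of $R$. We can then find $C$ such
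that $\|R\|_F>C$ with probability at most $KN/\max_t\Lambda_t$. By Lemma
\ref{lm-Hide}, for $n_i$ large enough we have
$\Pr_t(\lambda_t^i>\Lambda_t)\le4KN/\Lambda_t$ for all $t\le\min\{i,N\}$.
Summing over $i$, we get
\begin{equation}\label{eq-Broken}
{\textstyle\Pr_t}({\cal A}_t\mbox{ fails})\;\le\;4K^2N/\Lambda_t,
\qquad t=1,\dots,N .
\end{equation}
We also require that $n_K\ge\Lambda_N/\theta^2$ and $4(K+1)e^{-n_K}\le\eta/2$.

{\em Step 3: restoring the links.} Fix $t$, and condition on the seed, on all
isometries, and on $G_i$ with $i<t-1$. We can regard $\chi_i$, $i<K$, as the
form $w_i\la v,\cdot\ra^p$ on $H_i$, where $v=\Phi_i(e_i-e_{i+1})$ and
$\|v\|^2=2$. For any subspace $V\subseteq H_i$,
\begin{align*}
\|{\cal P}_V\chi_i\|_F^2&=w_i^2\big(\|v\|^{2p}-\|v-P_Vv\|^{2p}\big)
\le32\bar w^2\|P_Vv\|^2\\
&\le64\bar w^2\big(\|P_V\Phi_ie_i\|^2+\|P_V\Phi_ie_{i+1}\|^2\big).
\end{align*}
Passing from $\Pr_t$ to the true law amounts to shifting the Gaussian vector
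$(G_i)_{i\ge t-1}$ by $(\delta^{-1}\sqrt{n_i}\,\chi_i)_{i\ge t-1}$. At each step
$k\le t-1$, let us observe this vector through the projector
$\bigoplus_{i\ge t-1}{\cal P}_{V_k^i}$. These observations determine the
answers of the oracle. Hence, they determine $x_1,\dots,x_t$ and the events
${\cal A}_{t-1}$ and ${\cal A}_t$. By the last displayed inequality, on
${\cal A}_{t-1}$ the squared norm of the observed part of the shift is at most
$J_t$. Applying (\ref{eq-CS}) and (\ref{eq-Broken}), we obtain
$$
\Pr({\cal A}_{t-1}\setminus{\cal A}_t)\;\le\;
\big(e^{J_t}\cdot4K^2N/\Lambda_t\big)^{1/2}\;=\;\frac\eta{2N}.
$$
Thus, $\Pr({\cal A}_N)\ge1-\eta/2$. On this event, since $\Phi_Nx_N\in V_N^N$,
for all $j\ge N$ we have
$$
|y_j(x_N)|=|\la\Phi_Ne_j,\Phi_Nx_N\ra|
\le(\Lambda_N/n_N)^{1/2}\|x_N\|\le\theta\|x_N\| .
$$
By Lemma \ref{lm-Pert} and (\ref{eq-Gap}), with probability at least $1-\eta$
the polynomial $f$ belongs to ${\cal F}_n(\mu,L,\Delta)$ and satisfies
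(\ref{eq-Main}). By Fubini's theorem, the same is true for some fixed
realization of $f$, with the probability taken over the seed only.
\qed

\section{Complexity of quartic regular problems}\label{sc-Conc}

Denote by ${\cal N}_n(q,\epsilon)$ the smallest $N$ for which a deterministic
$N$-step method ensures $f(x_N)-f^*\le\epsilon\Delta$ on the whole class
${\cal F}_n(\mu,L,\Delta)$. Let ${\cal N}_n^{\rm r}(q,\epsilon)$ be the same
quantity for randomized methods that succeed on each function with probability
at least $\frac12$.

For the upper bound, we need the following result of Dorn \cite[Lemma
4.2]{Dorn}. Let $M\ge1$ be an integer, and let $F$ be convex with
$M^5$-Lipschitz third derivative. Suppose that $F$ has a minimizer in the unit
ball and $F(0)-F^*\le2$. Then a deterministic method finds a point $u$ with
$F(u)-F^*\le1$ in $O(M)$ calls of the second-order oracle, with an absolute
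constant.

\begin{corollary}\label{cor-All}
For $q\in(0,1]$ and $0<\epsilon\le10^{-3}$, both $\sup_n{\cal N}_n(q,\epsilon)$
and $\sup_n{\cal N}_n^{\rm r}(q,\epsilon)$ are
$\Theta(q^{-1/5}\ln\frac1\epsilon)$, with absolute constants. This remains true
if the class is restricted to quartic polynomials.
\end{corollary}
\proof
Apply Theorem \ref{th-Det}, or Theorem \ref{th-Rand} with $\eta=\frac13$. If
$N$ steps suffice in all dimensions, then $10^{-2-8N/s}\le\epsilon$. Hence,
\begin{equation}\label{eq-Low}
N\;\ge\;\frac s8\log_{10}\frac1{100\epsilon}
\;\ge\;\frac s{24}\log_{10}\frac1\epsilon ,
\end{equation}
and we can use (\ref{def-S}).

Conversely, suppose that $f(\bar x)-f^*\le\bar\Delta$, and let $x^*$ be the
minimizer of $f$. By \cite[Theorem 6]{QR} with $\gamma=\frac13$, we have
$\frac\mu{72}\|\bar x-x^*\|^4\le\bar\Delta$. Thus, the function
$$
F(u)=\frac2{\bar\Delta}\,f\Big(\bar x+(72\bar\Delta/\mu)^{1/4}u\Big)
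$$
satisfies the assumptions of Dorn's result with $M=\lceil(144/q)^{1/5}\rceil$.
So we can halve $\bar\Delta$ in $O(q^{-1/5})$ calls. It remains to repeat this
$\lceil\log_2\frac1\epsilon\rceil$ times.
\qed

For $q=1$, we also get the right dependence on the dimension.

\begin{corollary}\label{cor-One}
For $n\ge1$ and $0<\epsilon\le10^{-3}$, we have
${\cal N}_n(1,\epsilon)=\Theta(\min\{n,\ln\frac1\epsilon\})$.
\end{corollary}
\proof
Here $s=1$. By Theorem \ref{th-Det}, a successful method satisfies either
(\ref{eq-Low}) or $n<3(N+1)\le6N$. On the other hand, DQNM needs
$O(\ln\frac1\epsilon)$ steps \cite[Theorem 3]{QR}. Also, the $n+1$ answers at
the origin and at the coordinate vectors determine the cubic polynomial
$f(x)-\frac\mu{24}\|x\|^4$.
\qed

Thus, in the Euclidean norm, the exponent $\frac13$ of \cite{QR} can be lowered
to $\frac15$ and no further, and the factor $\ln\frac1\epsilon$ cannot be
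improved for any $q$. When $q$ is bounded away from zero, the methods of
\cite{QR} are already optimal in high dimension, up to a constant factor.

We finish with two comments on the scope of these results. First, for a quartic
polynomial,
$$
D^3f(x)[h]=\tfrac12\big(\nabla^2f(x+h)-\nabla^2f(x-h)\big).
$$
Hence, the lower bounds remain valid, up to a constant factor, for methods that
also evaluate the third derivative along chosen directions. They do not cover
access to the whole tensor $D^3f(x)$. For $q=1$, a single call of that oracle
identifies the objective.

Second, Corollary \ref{cor-One} concerns {\em all} convex polynomials with
quartic part $\frac\mu{24}\|x\|^4$. The Taylor models of \cite{Imp}, whose
regularization parameter is at least three times the Lipschitz constant of the
third derivative, form a subclass. We claim no lower bound for this subclass.

\end{document}
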